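# Solution Existence for Nonconvex Sweeping Processes with Velocity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that finite-dimensional sweeping processes with velocity constraints have solutions without any convexity or smallness assumption. The constraints are smooth or semialgebraic, satisfy a qualification condition, and depend on time through an absolutely continuous parameter. The forcing is absolutely continuous. We also show that the time regularity used in the convex theory is insufficient. The solution set can be empty for a fixed compact set with a smooth description and a continuous forcing. It can also be empty for zero forcing and uniformly prox-regular compact sets moving in a Lipschitz way.

**AMS classification:** 34A60 · 49J52 · 49J40 · 34A09

## 1. Introduction

Sweeping processes with velocity constraints arise in contact mechanics and in nonregular electrical circuits. In the form due to Adly, Haddad and Thibault [1], one seeks an absolutely continuous function $u:[0,T]\to\mathcal H$ such that
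$$A_1\dot u(t)+A_0u(t)-f(t)\in-\mathcal N_{C(t)}(\dot u(t))\ \ \text{a.e. }t\in[0,T],\qquad u(0)=u_0.\tag{P}$$
Here $\mathcal H$ is a Hilbert space, $A_0,A_1$ are bounded, symmetric, positive semidefinite operators, and $f$ is continuous. In this paper $\mathcal H=\mathbb R^n$, the sets $C(t)$ are closed, and $\mathcal N$ is the Clarke normal cone.

For convex sets moving continuously, existence was proved in [1] in the bounded case and by Adly and Le [2] for semicoercive $A_1$. Thieu [3] studied the sensitivity, boundedness, closedness and convexity of the solution set. This theory rests on the monotonicity of the normal cone.

The nonconvex results known to us are much more restricted. Bounkhel [4] treated prox-regular sets when $A_0=0$ and $A_1=I$, so that the state does not act on the velocity. Adly, Thieu and Yen [5] treated finite unions of disjoint convex sets. For quasistatic hemivariational inequalities, the usual smallness condition restores monotonicity; see, e.g., [6]. The theorem of Bielawski and Górniewicz [7] on implicit differential equations needs zero-dimensional sets of admissible velocities. In (P), the velocities admissible at a given state can form a nonconvex continuum. A weak limit of approximate velocities may then violate the constraint.

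Our aim is to obtain a general existence theorem and to find its limits. Theorem 4.2 gives a Lipschitz solution on $[0,T]$ for qualified smooth constraint systems and for a large class of semialgebraic sets, including sets with holes and reentrant corners. For uniformly bounded sets, no further condition on $A_0,A_1$ is needed. Theorem 5.1 shows that the existence theorem of [1] becomes false if convexity is replaced by uniform prox-regularity, even when $A_1=I$. This contrasts with Moreau's sweeping process, where that replacement is harmless for Lipschitz motions.

The existence proof adds a small *negative* inertia to (P) and prescribes the velocity at the final time. With this sign, the energy inequality and a Sard theorem along curves force the relevant oscillations of the velocity to vanish.

Several ingredients have antecedents. Elliptic regularization in time is classical; see [8] for convex dissipation. Chain rules were used to exclude oscillations by Bressan, Cellina and Colombo [9] and by Rossi and Savaré [10]. Singular limits of gradient flows are studied by Agostiniani and Rossi [11] and, under Sard-type hypotheses, by Agostiniani, Rossi and Savaré [12]. Our Sard theorem is proved by Yomdin's method [13].

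Section 2 contains the tools and the assumptions. The Sard theorem is proved in Section 3 and the existence theorems in Section 4. Section 5 gives the counterexamples and two open questions.

## 2. Preliminaries

We write $\partial$ for the Clarke subdifferential, $d(\cdot,C)$ for the distance to $C$, and $|J|$ for the length of an interval $J$. The cone $\mathcal N_C(v)$ is empty if $v\notin C$. Put $k=\max\{n,2\}$. *Definable* means definable in a fixed o-minimal structure on the real field. Semialgebraic sets are the basic example.

**Definition 2.1.** A locally Lipschitz function on a Euclidean space is *tame* if it is definable or is a continuous selection of finitely many $C^k$ functions.

Part (b) of the next lemma follows the argument of [15].

**Lemma 2.2.** *Let $\psi$ be tame.*

(a) *There are finitely many $C^k$ submanifolds $M_j$ and functions $\varphi_j\in C^k(M_j)$ with the following property. Whenever $\xi\in\partial\psi(z)$, there is $j$ such that $z\in M_j$, $\psi(z)=\varphi_j(z)$, and $\langle\xi,\cdot\rangle=D\varphi_j(z)$ on $T_zM_j$.*

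(b) *If $z(\cdot)$ is absolutely continuous, then for a.e. $t$ one has $\frac d{dt}\psi(z(t))=\langle\xi,\dot z(t)\rangle$ for all $\xi\in\partial\psi(z(t))$.*

*Proof.* (a) For definable $\psi$, this is the projection formula of [14]. Let $\psi$ be a selection of $C^k$ functions $\psi_i$. Each $\xi\in\partial\psi(z)$ is a convex combination of gradients of functions active at $z$ [16, Proposition 4.3.1]. By Carathéodory's theorem, affinely independent gradients $\nabla\psi_i(z)$, $i\in I$, suffice. Let $M_I$ be the manifold on which the $\psi_i$, $i\in I$, coincide and have affinely independent gradients. Let $\varphi_I$ be their common value. These pairs have the required property.

(b) Each set $\{t\mid z(t)\in M_j,\ \psi(z(t))=\varphi_j(z(t))\}$ has at most countably many isolated points. At any of its other points where $z$ and $\psi\circ z$ are differentiable, $\dot z\in T_zM_j$ and $(\psi\circ z)'=D\varphi_j(z)\dot z$. Now apply (a). ∎

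**Lemma 2.3.** *Let $Y_j\rightharpoonup Y$ in $L^1([0,\tau],\mathbb R^N)$, with $\{Y_j(t)\}$ bounded for a.e. $t$. Then, for a.e. $t$, $Y(t)$ is a convex combination of cluster points of $\{Y_j(t)\}$.*

*Proof.* The set $L(t)$ of cluster points is compact, and $d(Y_j(t),L(t))\to0$. By Mazur's lemma, suitable convex combinations of tails of the sequence converge to $Y$ a.e. Hence $Y(t)$ lies in the compact set $\operatorname{conv}L(t)$. ∎

**Proposition 2.4** (Yomdin; see [13] and [17, Chapter 1]). *There is $N_0=N_0(d,k)$ with the following property. If $P$ is a polynomial of degree at most $k$ on $\mathbb R^d$, $K$ is a cube of side $r$, and $\lambda>0$, then $\{P(w)\mid w\in K,\ \|\nabla P(w)\|\le\lambda\}$ is covered by $N_0$ intervals of length $\lambda r$.*

In the following assumptions, the sets $C(t)$ are nonempty and $a:[0,T]\to\mathbb R^m$ is absolutely continuous.

**Assumption (H1a).** *There are finitely many $g_i\in C^k(\mathbb R^m\times\mathbb R^n)$ such that*
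$$C(t)=\{v\mid g_i(a(t),v)\le0\ (i\in I),\ \ g_i(a(t),v)=0\ (i\in I')\},$$
*and the Mangasarian–Fromovitz constraint qualification (MFCQ) in $v$ holds at every point of every $C(t)$.*

**Assumption (H1b).** *One has $C(t)=\mathcal C(a(t))$, where $\mathcal C:D\subset\mathbb R^m\rightrightarrows\mathbb R^n$ is definable, has nonempty closed values, and is Lipschitz in the Hausdorff distance. Moreover, for some $\alpha,\rho>0$, one has $\|\zeta\|\ge\alpha$ whenever $\zeta\in\partial d(\cdot,C(t))(v)$ and $0<d(v,C(t))<\rho$.*

**Assumption (H2).** *The function $f$ is absolutely continuous.*

**Assumption (H3).** *There are $c_1,c_2>0$ such that $\langle A_1v,v\rangle\ge c_1\|v\|^2-c_2$ for all $t$ and all $v\in C(t)$.*

The last condition in (H1b) says that the sets are positively $\alpha$-far in the sense of [18]. It holds for uniformly prox-regular sets, and it allows reentrant corners. Assumption (H3) is (H3c) of [3]. It is automatic for uniformly bounded sets.

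**Lemma 2.5.** *Under* (H1a) *or* (H1b), *one has $\sup_t d(0,C(t))<\infty$. Moreover, there is a tame $g\ge0$ such that the functions $g_t=g(a(t),\cdot)$ satisfy:*

(a) *$C(t)=\{g_t=0\}$, and $\partial g_t(v)\subset\mathcal N_{C(t)}(v)$ for $v\in C(t)$;*

(b) *near each point of the graph of $C$, the number $d(0,\partial g_t(v))$ has a positive lower bound on the set where $g_t(v)>0$.*

*Proof.* Under (H1b), let $\kappa$ be a Lipschitz constant of $\mathcal C$ and put $g(a,v)=\inf_{a'\in D}\{d(v,\mathcal C(a'))+\kappa\|a-a'\|\}$. This function is definable and Lipschitz, and $g_t=d(\cdot,C(t))$. All assertions follow.

Under (H1a), let $g$ be the maximum of $0$, the $g_i$ $(i\in I)$ and the $|g_i|$ $(i\in I')$. Then (a) follows from the normal cone formula [19, Theorem 6.14]. Where $g_t>0$, every subgradient is $\sum\lambda_i\nabla_vg_i$, where the sum is over the indices attaining the maximum, $\sum|\lambda_i|=1$, and $\lambda_i\ge0$ for $i\in I$. If (b) failed, a limit of such multipliers would contradict MFCQ. Finally, MFCQ makes $C$ inner semicontinuous [20]. So $d(0,C(\cdot))$ is upper semicontinuous and hence bounded. ∎

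## 3. A Sard Theorem along Curves

A curve may consist entirely of critical values of a smooth map. We show that its velocity nevertheless lies in the range of the differential.

**Theorem 3.1.** *Let $M$ be a $C^k$ submanifold of a Euclidean space. Let $F:M\to\mathbb R^N$ be of class $C^k$, with $\dim\ker DF\le k$ everywhere. If $\gamma:[0,T]\to\mathbb R^N$ is differentiable a.e., then for a.e. $t$,*
$$\dot\gamma(t)\in\operatorname{Im}DF(x)\qquad\forall x\in F^{-1}(\gamma(t)).$$

*Proof.* Fix a value $\varrho$ of the rank. The points of rank $\varrho$ are covered by countably many $C^k$ charts in which, after a permutation of the target coordinates,
$$F(b,w)=(b,G(b,w)),\qquad b\in\mathbb R^\varrho,\ w\in\mathbb R^d,\ d\le k.$$
At these points $D_wG=0$. Writing $\gamma=(b,c)$, we must prove $\dot c=D_bG\,\dot b$ there. We may treat each component separately, so assume that $G$ is scalar.

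Call a differentiability point $t\in(0,T)$ of $\gamma$ *bad* if some $w_t$ satisfies
$$G(b(t),w_t)=c(t),\qquad D_wG(b(t),w_t)=0,\qquad \dot c(t)\ne D_bG(b(t),w_t)\dot b(t).$$
For such a $t$, the continuity of $D_bG$ gives an integer $l\ge1$ and a closed rational box $V\times W$ in the chart, containing $(b(t),w_t)$ in its interior, such that
$$\|b(s)-b(t)\|\le l|s-t|,\qquad |c(s)-c(t)-G(b(s),w)+G(b(t),w)|\ge|s-t|/l$$
for $|s-t|\le1/l$ and $w\in W$. By countability, it suffices to show that a set $B$ of bad times with common $l,V,W$ and diameter at most $1/l$ is null. Taking $w=w_s$ yields
$$|s-t|\le l\,|G(b(t),w_s)-G(b(t),w_t)|\qquad\forall s,t\in B.\tag{1}$$
If $d=0$, then $B$ has at most one point. Otherwise, cover $W$ by $O(r^{-d})$ cubes $K\subset W$ of side $r$, and put $B_K=\{t\in B\mid w_t\in K\}$.

Let $B'\subset B_K$ have diameter at most $h$. Choose $t_0\in B'$, and let $P$ be the Taylor polynomial of degree $k$ of $G(b(t_0),\cdot)$ at the center of $K$. Since $D_wG$ is Lipschitz and $D_w^kG$ is uniformly continuous on $V\times W$,
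$$\|D_wG(b(t),\cdot)-\nabla P\|\le\lambda:=c'h+\omega(r)r^{k-1}\quad\text{on }K,\quad\forall t\in B'.$$
Here $\omega(r)\to0$ as $r\to0$, and $c',\omega$ do not depend on $K$ or $B'$. Thus $\|\nabla P(w_t)\|\le\lambda$, and (1) gives
$$|s-t|\le l|P(w_s)-P(w_t)|+l\sqrt d\,\lambda r\qquad\forall s,t\in B'.$$
By Proposition 2.4, $B'$ is a union of $N_0$ sets of diameter at most $c''(rh+\omega(r)r^k)$.

Apply this $k+1$ times, starting with $h=1$. Then $B_K$ is covered by $N_0^{k+1}$ sets of diameter $O(r^{k+1}+\omega(r)r^k)=o(r^k)$. So $B$ has outer measure $o(r^{k-d})$. Letting $r\to0$ completes the proof. ∎

The consequence we need is an envelope formula that holds at all critical points on a given level.

**Proposition 3.2.** *Let $\psi:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be tame, and let $a(\cdot),p(\cdot),E(\cdot)$ be differentiable a.e. For a.e. $t$, every pair $(v,\beta)$ with*
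$$(\beta,p(t))\in\partial\psi(a(t),v),\qquad \psi(a(t),v)-\langle p(t),v\rangle=E(t)$$
*satisfies $\dot E(t)=\langle\beta,\dot a(t)\rangle-\langle\dot p(t),v\rangle$.*

*Proof.* Apply Theorem 3.1 to $\gamma=(a,p,E)$ and to each of the maps
$$F_j(a,v,p)=(a,p,\varphi_j(a,v)-\langle p,v\rangle)\quad\text{on }M_j\times\mathbb R^n.$$
The kernels of their differentials have dimension at most $n$. For a nonexceptional $t$, choose $j$ by Lemma 2.2(a). There is $v'$ with $(\dot a,v')\in T_{(a,v)}M_j$ and
$$\dot E=D\varphi_j(a,v)(\dot a,v')-\langle p,v'\rangle-\langle\dot p,v\rangle=\langle\beta,\dot a\rangle-\langle\dot p,v\rangle.$$
This is the assertion. ∎

## 4. Solution Existence

We first treat nonconvex dissipation potentials. Write $\psi_t=\psi(a(t),\cdot)$.

**Theorem 4.1.** *Let $\psi$ be tame and let $a,f$ be absolutely continuous. Put $\varphi(v)=\psi_0(v)+\langle A_0u_0-f(0),v\rangle$. Suppose that $U$ is a bounded open set containing a point $\bar v$ with $\varphi(\bar v)<\min_{\operatorname{bd}U}\varphi$. Then, for some $\tau>0$, there is a Lipschitz function $u$ with $u(0)=u_0$ and*
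$$\dot u(t)\in\overline U,\qquad f(t)-A_0u(t)\in\partial\psi_t(\dot u(t))\quad\text{a.e. }t\in[0,\tau].$$

*Proof.* Multiply $\psi$ by a semialgebraic $C^k$ cutoff equal to $1$ near $a([0,T])\times\overline U$. We may thus assume that $\psi$ has a global Lipschitz constant $\Lambda$. Let $R=\max_{\overline U}\|v\|$, and let $\pi$ be the projection onto the closed ball of radius $R$ about $0$. Put
$$h=\Lambda\|\dot a\|+R\|\dot f\|+R^2\|A_0\|.$$
Choose $\tau>0$ so that $H=\int_0^\tau h\,dt$ satisfies
$$\varphi(\bar v)+3H<\min_{\operatorname{bd}U}\varphi.\tag{2}$$

*Step 1: Approximation.* For $\varepsilon>0$, consider
$$\dot u=\pi(v),\quad u(0)=u_0;\qquad \varepsilon\dot v\in\partial\psi_t(v)+A_0u-f,\quad v(\tau)=\bar v.\tag{3}$$
Let $\mathcal K\subset\mathcal C^0([0,\tau],\mathbb R^n)$ be the compact convex set of functions with value $\bar v$ at $\tau$ and Lipschitz constant at most
$$\varepsilon^{-1}\big(\Lambda+\|A_0\|(\|u_0\|+RT)+\|f\|_\infty\big).$$
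For $v\in\mathcal K$, define $u$ by the first two conditions in (3). Let $\mathcal F(v)$ consist of all $w\in\mathcal K$ with $\varepsilon\dot w\in\partial\psi_t(v)+A_0u-f$ a.e.

The graph of $(t,v)\mapsto\partial\psi_t(v)$ is Borel, because the Clarke directional derivative is a Borel function. So $\mathcal F(v)\ne\emptyset$ by the von Neumann–Aumann selection theorem. The values of $\mathcal F$ are convex. Its graph is closed by Lemma 2.3, since each $\partial\psi_t$ has closed graph and convex values. The Kakutani–Fan theorem gives a solution of (3).

*Step 2: Estimates.* Put $p=f-A_0u$ and $E=\psi_t(v)-\langle p,v\rangle$. For a.e. $t$, there is $\beta$ with $(\beta,p+\varepsilon\dot v)\in\partial\psi(a,v)$, by [21, Proposition 2.3.16]. Lemma 2.2(b) gives
$$\dot E=\varepsilon\|\dot v\|^2+G,\qquad G=\langle\beta,\dot a\rangle+\langle A_0\pi(v)-\dot f,v\rangle.\tag{4}$$
The first equality shows that $G$ is measurable. Where $v(t)\in\overline U$, one has $|G(t)|\le h(t)$ and $|E(t)-\varphi(v(t))|\le H$.

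Suppose that $v$ meets $\operatorname{bd}U$, and let $t$ be the last such time. Then $E(t)\le E(\tau)+H$, so $\varphi(v(t))\le\varphi(\bar v)+3H$. This contradicts (2). Hence $v$ stays in $U$ and $\dot u=v$. Integrating (4) bounds $\varepsilon\int_0^\tau\|\dot v\|^2dt$ independently of $\varepsilon$. In particular, $\varepsilon\dot v\to0$ in $L^2$.

*Step 3: Passage to the limit.* Take $\varepsilon_j\to0$ and index the above functions by $j$. Along a subsequence, $u_j\to u$ and $p_j\to p=f-A_0u$ uniformly, $(v_j,G_j)\rightharpoonup(\dot u,G)$ in $L^1$, and $\varepsilon_j\dot v_j\to0$ a.e. The functions $E_j(t)-\int_0^tG_j$ are nondecreasing and uniformly bounded. By Helly's theorem, we may assume that $E_j\to E$ pointwise, with $E(t)-\int_0^tG$ nondecreasing. Thus $E$ is differentiable a.e. and
$$\dot E\ge G\quad\text{a.e.}\tag{5}$$

Fix $t$ outside a suitable null set. By Lemma 2.3,
$$(\dot u(t),G(t))=\sum_i\theta_i(v^i,G^i),\qquad\theta_i>0,\quad\sum_i\theta_i=1,$$
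where the $(v^i,G^i)$ are cluster points of $(v_j(t),G_j(t))$. Passing to the limit along the corresponding subsequences, we obtain $v^i\in\overline U$, $p\in\partial\psi_t(v^i)$, and vectors $\beta^i$ with
$$(\beta^i,p)\in\partial\psi(a,v^i),\qquad\psi_t(v^i)-\langle p,v^i\rangle=E,\qquad G^i=\langle\beta^i,\dot a\rangle+\langle A_0v^i-\dot f,v^i\rangle.$$
Proposition 3.2 gives $\dot E=\langle\beta^i,\dot a\rangle+\langle A_0\dot u-\dot f,v^i\rangle$ for every $i$. Therefore, by (5),
$$0\ge G-\dot E=\sum_i\theta_i\langle A_0(v^i-\dot u),v^i\rangle=\sum_i\theta_i\langle A_0(v^i-\dot u),v^i-\dot u\rangle.$$
Since $A_0$ is symmetric and positive semidefinite, $A_0v^i=A_0\dot u(t)$ for every $i$.

*Step 4: Selection.* We have shown that
$$\{v\in\overline U\mid p(t)\in\partial\psi_t(v),\ A_0v=A_0\dot u(t)\}$$
is nonempty for a.e. $t$. Take a measurable selection $\tilde v$ and put $\tilde u(t)=u_0+\int_0^t\tilde v$. Then $A_0\tilde u=A_0u$, so $\tilde u$ is the required solution. ∎

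We can now prove the main existence theorem.

**Theorem 4.2.** *Assume* (H2), (H3), *and either* (H1a) *or* (H1b). *Then, for every $u_0\in\mathbb R^n$, problem* (P) *has a Lipschitz solution on $[0,T]$.*

*Proof.* We first solve the inclusion locally from arbitrary data $u(t_0)=u_*$, where $t_0<T$. Let $g$ be as in Lemma 2.5, and let $\bar v$ be a point of least norm in $C(t_0)$. Put
$$q(v)=\tfrac12\langle A_1v,v\rangle+\langle A_0u_*-f(t_0),v\rangle.$$
By (H3) and Lemma 2.5, there is a constant $c$, independent of $(t_0,u_*)$, such that $R=c(1+\|u_*\|)$ satisfies $R>\|\bar v\|$ and $q>q(\bar v)$ on $C(t_0)\cap\{\|v\|=R\}$.

By compactness and Lemma 2.5(b), there are $\rho,\alpha>0$ such that the following hold whenever $\|v\|\le R$ and $g_{t_0}(v)\le\rho$:

- $q(v)>q(\bar v)$ if $\|v\|=R$;
- $d(0,\partial g_t(v))\ge\alpha$ if $|t-t_0|\le\rho$ and $g_t(v)>0$.

Let $U=\{\|v\|<R,\ g_{t_0}<\rho\}$. Choose $L$ so large that $q+Lg_{t_0}>q(\bar v)$ on $\operatorname{bd}U$ and
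$$L\alpha>\|A_1\|R+\|A_0\|(\|u_*\|+RT)+\|f\|_\infty.\tag{6}$$
Apply Theorem 4.1 to $\psi(a,v)=\frac12\langle A_1v,v\rangle+Lg(a,v)$. On some $[t_0,t_0+\tau]$ with $\tau\le\rho$, we get a function $u$ with $u(t_0)=u_*$, $\dot u\in\overline U$, and
$$f-A_0u-A_1\dot u\in L\,\partial g_t(\dot u)\quad\text{a.e.}$$
By (6), $g_t(\dot u(t))=0$ a.e. Lemma 2.5(a) shows that $u$ satisfies the inclusion in (P).

Now order by extension the solutions on intervals $[0,s]$ that satisfy $\|\dot u(t)\|\le c(1+\max_{[0,t]}\|u\|)$ a.e. By Gronwall's inequality they have a common Lipschitz constant, so every chain has an upper bound. Zorn's lemma gives a maximal element. By the local result, it is defined on $[0,T]$. ∎

**Remark 1.** If $\psi_t(v)\ge c_1\|v\|^2-c_2$, the same continuation, with $U$ a ball and $\bar v=0$, solves $f-A_0u\in\partial\psi_t(\dot u)$ on $[0,T]$. Thus these finite-dimensional hemivariational inequalities need no relaxed monotonicity or smallness condition.

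The next example shows why one cannot simply choose velocities by minimization.

**Example 4.3.** Let $C(t)=\{v\in\mathbb R^2\mid1\le\|v\|\le2\}$, $A_0=I$, $A_1=0$, $f=0$, and $u_0=0$. At $u\ne0$, the admissible velocities are $-2u/\|u\|$ and $u/\|u\|$. Only the first is a local minimizer of $\langle u,\cdot\rangle$ on $C(t)$. Using it alone forces $u\equiv0$, which violates the constraint. So every solution uses the second velocity on a set of positive measure.

## 5. Emptiness of the Solution Set

For convex compact sets moving continuously, (P) is solvable for every continuous $f$ [1, Theorem 5.1]. We show that in Theorem 4.2 one cannot replace (H2) by continuity. Nor can one replace the joint smoothness in (H1a) by smoothness in $v$ and Lipschitz continuity in $t$.

**Theorem 5.1.** *Let $A_1=I$, let $A_0$ be the orthogonal projection onto the first four coordinates, and let $u_0\in\ker A_0$. In each of the following cases, there are data for which* (P) *has no solution on any interval $[0,\tau]$, $\tau>0$:*

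(a) *$n=7$, $C(t)$ is independent of $t$, and $f$ is continuous;*

(b) *$n=6$, $C(\cdot)$ is Lipschitz in the Hausdorff distance, and $f=0$.*

*In both cases, the sets are nonempty, compact, uniformly prox-regular, and defined by finitely many $C^\infty$ inequalities with linearly independent active gradients.*

As in Example 4.3, only certain unstable velocities will be able to move the state away from the origin. We couple them to two further state variables, which oscillations at all scales hold at zero. This makes those velocities unusable. Throughout this section, $\varepsilon=10^{-3}$.

**Lemma 5.2.** *There are $r_0>0$ and a continuous function $\omega:[0,T]\times(0,\infty)\to[-1,1]$, smooth in the second variable, such that:*

(i) *$\omega(t,r)=1$ for $r\ge1$, and $|r\partial_r\omega|\le\varepsilon$;*

(ii) *if $0<r\le r_0$, $\sigma=\pm1$, and $J\subset[0,T]$ is an interval with $|J|\ge\varepsilon r$, then $\sigma\omega(\cdot,r)\ge1/2$ on a subset of $J$ of measure at least $|J|/20$.*

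*In addition, either one of the following can be arranged:*

(a) *$\omega(t,r)=\hat\omega(a(t),r)$, where $a:[0,T]\to[0,1]$ is continuous, $\hat\omega$ is smooth and $1$-periodic in $a$, and $|r^j\partial_r^j\partial_a^i\hat\omega|\le c_{ij}(1+|\ln r|)^{2i}$ for all $i,j$;*

(b) *$r\partial_t\omega$ and all the functions $r^j\partial_r^j\omega$ are bounded.*

*Proof.* Take a smooth $\phi\ge0$ supported in $[-1,1]$, with $|\phi'|\le2$ and $\sum_{j\in\mathbb Z}\phi(\cdot-j)=1$. Let $q$ be a multiple of $6$ with $\ln q\ge4/\varepsilon$. Put
$$\omega(t,r)=\sum_j\phi(\ell(r)-j)\,\omega_j(t),$$
where $\omega_j=1$ for $j\le0$. The function $\ell$ and the $\omega_j$ with $j\ge1$ are
$$\begin{array}{lll}\text{in (a):}&\ell(r)=\operatorname{arsinh}(-\log_qr),&\omega_j(t)=\cos(2\pi6^ja(t)),\\ \text{in (b):}&\ell(r)=-\log_qr,&\omega_j(t)=\cos(2\pi q^{j+2}t).\end{array}$$
Property (i) and the derivative bounds follow by differentiation. Let $r_0=\ell^{-1}(1)$. With $j=\lfloor\ell(r)\rfloor$, the function $\omega(\cdot,r)$ is a convex combination of $\omega_j$ and $\omega_{j+1}$. So for (ii) it suffices to estimate the set where both $\sigma\omega_j$ and $\sigma\omega_{j+1}$ are at least $1/2$.

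In (b), this set has density $1/9$ and period $q^{-j-2}\le\varepsilon r$. It therefore fills at least $1/18$ of $J$.

In (a), the set is $a^{-1}(S_j^\sigma)$, where $S_j^\sigma$ is a $6^{-j}$-periodic union of intervals of density $1/9$. Choose continuous $6^{-j}$-periodic functions $0\le e_j^\sigma\le\mathbf 1_{S_j^\sigma}$ of mean $1/10$. It suffices to find $a$ such that, for all $j\ge1$,
$$\max_{t,s,\sigma}\Big|\int_0^te_j^\sigma(a(t')+s)\,dt'-\frac t{10}\Big|\le\frac{\varepsilon\,\ell^{-1}(j+1)}{40}.\tag{7}$$
Set $a_0=0$ and $a_l(t)=a_{l-1}(t)+6^{-l}d(N_lt,2\mathbb Z)$. Suppose that $a_{l-1}$ satisfies (7) strictly for $j<l$. As $N_l\to\infty$, the integral in (7) for $a_l$ converges, uniformly in $(t,s)$, to
$$\int_0^1\!\int_0^te_j^\sigma(a_{l-1}(t')+s+6^{-l}s')\,dt'\,ds'.$$
For $j=l$, this equals $t/10$. For $j<l$, it is an average of integrals that satisfy the strict bound. So, for large $N_l$, the function $a_l$ satisfies (7) strictly for $j\le l$. The uniform limit of the $a_l$ is the required $a$. ∎

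We now construct a potential. Put $\mu(t,\xi)=\xi\,\omega(t,|\xi|)$ and $\mu(t,0)=0$. With $\mu'=\partial_\xi\mu$, for $\xi\ne0$ we have
$$|\mu|\le|\xi|,\qquad|\mu'|\le1+\varepsilon,\qquad|\xi\mu'-\mu|\le\varepsilon|\xi|.\tag{8}$$
Fix the following smooth functions:

- $b(s)=2\exp(\varepsilon^{-2}-(\varepsilon^2-s^2)^{-1})$ for $|s|<\varepsilon$, and $b=0$ elsewhere;
- $c$, equal to zero on $[-\varepsilon,\varepsilon]$ and positive elsewhere;
- $\alpha$, with $\alpha=1$ on $(-\infty,1]$, $\alpha'<0$ on $(1,3]$, and $\alpha(3)=0$;
- $\Xi(\eta)=\operatorname{sign}(\eta)\exp(-1/(\eta^2(9-\eta^2)))$ for $0<|\eta|<3$, and $\Xi=0$ elsewhere, so that $\Xi'>0$ for $0<|\eta|\le2$;
- $\Theta$, supported in $(-1,1)$, with $\frac\varepsilon2\Xi'+\Theta'>0$ on $[-1,1]$ (take a small multiple of a function equal to $\eta$ near $0$);
- $\chi:\mathbb R^2\to[0,1]$, with $\chi(0)=1$ and $\chi(z)=0$ for $\|z\|\ge\varepsilon/4$.

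Write $v=(w,z,\eta)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, and let
$$Z=[-2,2]\times[-1,1],\qquad Q=[-1,1]^2\times Z\times[-3,3],\qquad\Omega=(-\varepsilon,\varepsilon)^2.$$
Choose $\delta>0$ with $16\delta\max|\Xi'|<\min_{[2,3]}|\alpha'|$. Define
$$\lambda=\delta b(w_1)b(w_2),\qquad\xi=\lambda\,\Xi(\eta),\qquad\Phi_i=b(w_i)+\tfrac12w_{3-i}\,\mu(t,b(w_i))\quad(i=1,2),$$
$$\begin{aligned}\psi_t(v)={}&\Phi_1\big[\alpha(\eta)+(3-\eta)c(w_2)\big]+\Phi_2\big[\alpha(-\eta)+(3+\eta)c(w_1)\big]\\&+(z_1-\varepsilon)\xi+z_2\,\mu(t,\xi)-\lambda\chi(z)\Theta(\eta).\end{aligned}$$
Note that $\Phi_i\ge b(w_i)/2$ on $Q$.

The function $\psi_t$ is smooth. Indeed, let $\zeta$ be one of $b(w_1),b(w_2),\xi$. Each derivative of $\zeta$ is $O(|\zeta|^{1-\theta})$ for every $\theta\in(0,1)$. By the chain rule and Lemma 5.2, each derivative of $\mu(t,\zeta)$ on $\{\zeta\ne0\}$ is $O(|\zeta|^{1/2})$. Since $\zeta$ vanishes to infinite order at its zeros, $\mu(t,\zeta)$ is smooth and flat there.

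All $v$-derivatives of $\psi_t$ are bounded near $Q$, uniformly in $t$. In case (a), the same argument shows that $\psi_t=\hat\psi(a(t),\cdot)$, with $\hat\psi$ jointly smooth and periodic in $a$. In case (b), $\psi_t$ is Lipschitz in $t$, uniformly on $Q$.

**Lemma 5.3.** *Let $y,x\in\mathbb R^2$ and $(y,x,0)\in\nabla\psi_t(v)+\mathcal N_Q(v)$. Then*
$$\langle x,z\rangle\ge|x_2-\mu(t,x_1)|-2\varepsilon|x_1|.\tag{9}$$
*If $x=z=0$, then one of the following holds:*

(O) *$w\notin\Omega$ and $y\in\mathcal N_{[-1,1]^2}(w)$;*

(S$_i$) *$w\in\overline\Omega$, $|w_i|<\varepsilon$, and $y=\nabla_w\Phi_i$, where $i=1$ or $2$.*

*Proof.* To obtain (9), it suffices to show that
$$x=(\xi,\mu(t,\xi))+\nu,\quad\nu\in\mathcal N_Z(z),\qquad z_1\xi+z_2\mu(t,\xi)\ge-2\varepsilon|\xi|.\tag{10}$$
Indeed, one then has $\langle\nu,z\rangle=2|\nu_1|+|\nu_2|$, $|\xi|\le|x_1|+|\nu_1|$, and $|x_2-\mu(t,x_1)|\le|\nu_2|+(1+\varepsilon)|\nu_1|$.

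*Case 1: $w\notin\Omega$.* The second line of $\psi_t$ has zero gradient, so (10) holds with $\xi=0$. If $b(w_1)=b(w_2)=0$, then (O) holds. Otherwise, by symmetry, assume $|w_1|<\varepsilon\le|w_2|$. Then $\Phi_2$ and its gradient vanish. If $\eta=3$, we obtain (O). If $\eta<3$, the inclusion requires
$$\partial_\eta\psi_t=\Phi_1\big(\alpha'(\eta)-c(w_2)\big)\ge0.$$
This forces $\eta\le1$ and $|w_2|=\varepsilon$, which gives (S$_1$).

*Case 2: $w\in\Omega$.* Here
$$\partial_\eta\psi_t=\Phi_1\alpha'(\eta)-\Phi_2\alpha'(-\eta)+\lambda(\kappa\,\Xi'-\chi\Theta'),\qquad\kappa=z_1-\varepsilon+z_2\mu'(t,\xi),\tag{11}$$
where $|\kappa|\le4$, and products containing $\kappa$ are read as zero when $\xi=0$. By the choice of $\delta$, (11) does not vanish for $2\le|\eta|<3$. If $\eta=3$ or $\eta=-3$, then (10) holds with $\xi=0$, together with (S$_2$) or (S$_1$), respectively.

It remains to consider $|\eta|<2$, where (11) must vanish. Suppose that $|\eta|\le1$ and $\chi(z)>0$. Then $\kappa\Xi'\le-\frac\varepsilon2\Xi'$, so (11) is at most $-\lambda\chi(\frac\varepsilon2\Xi'+\Theta')<0$, a contradiction. Hence either $|\eta|>1$, or $\chi(z)=0$ and therefore $\nabla\chi(z)=0$.

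In both situations, the last term of $\psi_t$ has zero gradient. This gives the first part of (10). Moreover, the vanishing of (11) gives $\kappa\xi\ge0$, and the second part of (10) follows from (8). Finally, if $z=0$, then $|\eta|>1$ and $x_1=\xi\ne0$. So $x=z=0$ cannot occur when $|\eta|<2$. ∎

**Lemma 5.4.** *There are no absolutely continuous $y,x:[0,\tau]\to\mathbb R^2$ with $y(0)=x(0)=0$ such that, for a.e. $t$,*
$$(y,x,0)\in\nabla\psi_t(w,z,\eta)+\mathcal N_Q(w,z,\eta),\qquad w=-\dot y,\quad z=-\dot x,\tag{12}$$
*for some $\eta=\eta(t)$.*

*Proof.* Suppose that such functions exist. Note that $\|\dot x\|\le3$ and $\|\dot y\|\le2$.

*Step 1: $x\equiv0$.* Otherwise, for small $\rho\in(0,r_0]$, there is a first time $t_1$ with $\|x(t_1)\|=\rho$. Put $\bar x=x(t_1)$ and $J=[t_1-\varepsilon\rho,t_1]\subset[0,\tau]$. On $J$ we have $\|x-\bar x\|\le3\varepsilon\rho$, so (9) gives
$$\langle x,z\rangle\ge|\bar x_2-\mu(t,\bar x_1)|-8\varepsilon\rho.$$
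By Lemma 5.2(ii), on at least $1/20$ of $J$ the first term is at least $|\bar x_2|+|\bar x_1|/2\ge\rho/2$. (This is trivial if $\bar x_1=0$.) Thus $\int_J\langle x,z\rangle\,dt>0$. Since $\frac d{dt}\|x\|^2=-2\langle x,z\rangle$, this contradicts the choice of $t_1$.

Hence $z=0$ a.e. After discarding a null set, (O), (S$_1$) or (S$_2$) holds at every time.

*Step 2: $y\equiv0$.* Otherwise, for small $\rho>0$, there is a first time $t_1$ with $\|y(t_1)\|=\rho$. Put $J=[t_1-\rho/20,t_1]$. On $J$, the function $y$ varies by at most $\rho/10$, and $0.9\rho\le\|y\|\le\rho$. At a time of type (S$_1$),
$$y_1=b'(w_1)\big(1+\tfrac12w_2\mu'(t,b(w_1))\big),\qquad y_2=\tfrac12b(w_1)\,\omega(t,b(w_1)).\tag{13}$$
For $\rho<1/2$, Lemma 5.2(i) forces $0<b(w_1)<1$. Also $|b'(w_1)|\le2\rho$. So $|w_1|\to\varepsilon$ as $\rho\to0$, uniformly over these times.

As $|s|\uparrow\varepsilon$, one has $b/|b'|\to0$ and $d\ln|b'|/d\ln b\to1$. Consequently, at the times of type (S$_1$) in $J$, for small $\rho$,
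$$b(w_1)=o(\rho),\qquad y_2=o(\rho),\qquad0.8\rho\le|b'(w_1)|\le1.1\rho,$$
and any two values of $b(w_1)$ differ by a factor of at most $2$. The symmetric statements hold for (S$_2$). In particular, (S$_1$) and (S$_2$) cannot both occur in $J$.

We claim that (O) holds on at least $1/20$ of $J$. We may assume that (S$_1$) occurs. Let $\beta$ be one of the corresponding values of $b(w_1)$. Divide $J$ into intervals $J'$ with $\varepsilon\beta\le|J'|\le2\varepsilon\beta$. Since $|\dot y_2|\le1$, for each $J'$ there is a sign $\sigma$ with $\sigma y_2\le2\varepsilon\beta$ on $J'$. At a time of type (S$_1$) with $\sigma\omega(t,\beta)\ge1/2$, formula (13) and Lemma 5.2(i) would give
$$\sigma y_2\ge\tfrac\beta4\big(\tfrac12-\varepsilon\big)>2\varepsilon\beta.$$
So the claim follows from Lemma 5.2(ii).

Under (O), $\langle y,w\rangle=|y_1|+|y_2|\ge0.9\rho$. Under (S$_i$), $\langle y,w\rangle\ge-2\varepsilon\rho$. Hence $\int_J\langle y,w\rangle\,dt>0$, which again contradicts the choice of $t_1$.

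*Step 3.* Now $w=0$ a.e., which excludes (O). But (S$_i$) with $w=0$ gives $y_{3-i}=\frac12\mu(t,2)=1$, contrary to Step 2. ∎

*Proof of Theorem 5.1.* We first define a box $B$ and smooth functions $\Psi_t$ near $B$. In case (b), take $B=Q$, $\Psi_t=\psi_t$, and $f=0$.

In case (a), choose $K>\sup|\partial_a^2\hat\psi|$, the supremum being over $\mathbb R$ times a compact neighborhood of $Q$. Put
$$\Psi(v,s)=\max_{a\in\mathbb R}\Big\{sa-\frac K2a^2+\hat\psi(a,v)\Big\}.$$
The maximizer $a^*(v,s)$ is unique and smooth, and $\nabla\Psi=(\nabla_v\hat\psi(a^*,v),a^*)$. Choose $S$ so that $a^*(v,S)>1$ and $a^*(v,-S)<0$ for $v\in Q$. Take $B=Q\times[-S,S]$, $\Psi_t=\Psi$, and $f(t)=a(t)e_6$, where $e_6$ is the sixth coordinate vector. The inclusion $a(t)\in a^*+\mathcal N_{[-S,S]}(s)$ forces $a^*=a(t)$. Thus
$$(p,a(t))\in\nabla\Psi(v,s)+\mathcal N_B(v,s)\ \Longrightarrow\ p\in\nabla\psi_t(v)+\mathcal N_Q(v).\tag{14}$$

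In both cases, choose constants $K_1,K_2$ such that $H_t(V)=(2\Psi_t(V)+K_1-\|V\|^2)^{1/2}$ takes values in $[1,K_2-1]$ near $B$. Set
$$C(t)=\{(V,h)\mid V\in B,\ H_t(V)\le h\le K_2\}.$$
These sets are compact, and their active constraint gradients are linearly independent. They are constant in case (a) and Lipschitz in $t$ in case (b). Since $B$ is convex and the Hessians of $H_t$ are uniformly bounded, they are uniformly prox-regular.

Suppose that $u$ solves (P) on $[0,\tau]$. Write $\dot u=(V,h)$ and $f-A_0u=(P,0)$. Then $(P-V,-h)\in\mathcal N_{C(t)}(V,h)$. Since $h>0$, the constraint $H_t(V)\le h$ is active, with multiplier $h$. As $H_t\nabla H_t=\nabla\Psi_t-V$, it follows that
$$P\in\nabla\Psi_t(V)+\mathcal N_B(V).$$
Using (14) in case (a), we see that $(y,x)=-(u_1,\dots,u_4)$ satisfies (12) and vanishes at $t=0$. This contradicts Lemma 5.4. ∎

**Remark 2.** Take $\psi_t$ from case (a), and let $A_0$ project $\mathbb R^5$ onto its first four coordinates. Let $F(t,u,v)$ be the projection of $v-\nabla\psi_t(v)-A_0u$ onto $Q$. This map is bounded and continuous, so $F(t,u,\cdot)$ always has a fixed point. Yet, by Lemma 5.4, the problem $\dot u=F(t,u,\dot u)$, $u(0)=0$, has no absolutely continuous local solution. Thus Peano's theorem fails for implicit differential equations in $\mathbb R^5$, and the dimension hypothesis in [7] cannot be dropped.

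Theorems 4.2 and 5.1 leave two questions open.

**Question 1.** *Is* (P) *solvable for every fixed nonempty compact prox-regular set in $\mathbb R^n$ and every absolutely continuous $f$?*

**Question 2.** *Does continuity of $f$ suffice in Theorem 4.2 when $A_0$ is positive definite, or when the constraint set is fixed and semialgebraic?*

## 6. Conclusions

In finite dimensions, convexity of the velocity constraint is not needed for solution existence. Under (H3), a qualified smooth or definable description and absolutely continuous inputs suffice. Uniform prox-regularity alone does not suffice, even for Lipschitz motions, and a continuous forcing can destroy existence for a fixed set with a smooth description.
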